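# The Traveling Repairman Problem Is Strictly Harder to Approximate Than Metric TSP Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that there is an absolute constant $c>0$ with the following property. Every polynomial time $\rho$-approximation algorithm for the unweighted traveling repairman problem (TRP) in general metric spaces yields a polynomial time $\max\{1,\rho/(1+c)\}$-approximation algorithm for the metric traveling salesman problem (TSP). Hence, unless P = NP, the approximation threshold of the TRP is at least $1+c$ times that of the TSP, although neither threshold is known. The constant $c$ given by the proof is very small. The result contrasts with trees, the Euclidean plane, and planar graphs, where both problems have approximation schemes, and with the path TSP, which has the same threshold as the TSP.

**Key words.** minimum latency, traveling repairman, traveling salesman, hardness of approximation, approximation threshold

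**AMS subject classifications.** 68Q17, 68W25, 90C27

## 1. Introduction.

In the traveling repairman problem (TRP), or minimum latency problem, we are given a finite metric space with an origin $r$. We must find a path that starts in $r$, visits all points, and minimizes the sum of the arrival times. In the traveling salesman problem (TSP) we must find a shortest cycle through all points. Each problem can be approximated within some constant and is NP-hard to approximate within some smaller constant. This paper compares the best achievable constants for the two problems.

The known algorithms suggest that the repairman has the harder task. The TSP can be approximated within $3/2$ [7], and even slightly better [13]. For the TRP, Blum et al. [4] obtained the ratio 144. This was improved by Goemans and Kleinberg [10] and later brought down to 3.59 by Chaudhuri et al. [5].

The known lower bounds do not explain the difference. Blum et al. reduce the TSP to the TRP by adding a large cluster of points far away. This preserves optimal solutions but not ratios, because the trip to the cluster dominates the objective. They also derive APX-hardness of the TRP from that of the TSP with distances one and two [16]. For the TSP there are explicit bounds, such as $123/122$ [14] and $117/116$ [6]. The separations we know of concern settings in which the salesman's problem is polynomially solvable. The TRP is NP-hard on edge-weighted trees [18], and the latency version of the Chinese postman problem is APX-hard [8].

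There are also reasons to suspect that the two problems are equally approximable. Building on Arora and Karakostas [2], Sitters [19] showed that, up to a factor $1+\epsilon$, the TRP reduces to finding a concatenation of a constant number of TSP paths. He deduced polynomial time approximation schemes for trees, the Euclidean plane, and planar graphs, and suggested that the reduction should help in general metrics too. Skachkov and Dorn [20] recently used it to give an efficient scheme in every fixed dimension. In general metrics, Traub, Vygen, and Zenklusen [21] showed that one TSP path is, up to $\epsilon$, as approximable as a TSP tour. So one might hope for a reduction from the TRP to the TSP that loses only a factor $1+\epsilon$.

We show that no such reduction exists unless P = NP. There is an absolute constant $c>0$ such that any $\rho$-approximation algorithm for the unweighted metric TRP can be used, as a black box and in polynomial time, to approximate the metric TSP within
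$$\max\{1,\ \rho/(1+c)\}.$$
(See Theorem 4.5.) This statement needs no complexity assumption. Let $\rho_{\rm TRP}$ and $\rho_{\rm TSP}$ be the *approximation thresholds* of the two problems in general metrics, that is, the infima of the ratios achieved by deterministic polynomial time algorithms. If P $\ne$ NP, it follows that
$$\rho_{\rm TRP}\ \ge\ (1+c)\,\rho_{\rm TSP}.$$
(See Corollary 5.1.) Thus every present or future lower bound for the TSP gives a strictly larger one for the TRP. To our knowledge, even $\rho_{\rm TRP}\ge\rho_{\rm TSP}$ was not known. The result is qualitative: our constant $c$ is extremely small, and we make no attempt to estimate it.

The main obstacle is dilution. If one part of the objective is as hard as the TSP and another part is hard for a different reason, then the combined instance has roughly an average of the two ratios. To gain anything, the second ratio must exceed the unknown $\rho_{\rm TSP}$, and all auxiliary parts of the construction must be as hard as the TSP. We arrange this in four steps.

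First, we replace latency by an additive objective. Each tour receives a *level* $t>0$, and a tour of length $\ell$ that serves weight $w$ costs $\ell/t+wt$. A $\rho$-approximation for the TRP gives, up to $1+\epsilon$, a $\sqrt\rho$-approximation for this objective.

Second, we encode set cover. We construct small trees that can be served optimally only if some tour has a level from a prescribed list. Attached to a suitable graph, called the core, they create a large gap in the cost of the core.

Third, we deal with the trees themselves, which account for almost all of the cost. We replace each tree edge by a recursive composition of the given TSP instance. Traversing this composition is as hard as the TSP, even for a tour that may skip vertices.

A good solution of the resulting instance then either reveals a good TSP tour or decides the set cover instance. In the fourth step we let the set cover instances encode questions about the TSP instance itself, so that both outcomes help the salesman.

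Several ingredients come from earlier work. The set cover instances are those of Lund and Yannakakis [15]. The trees are analyzed by a dual certificate of the kind familiar from facility location. Recursive composition is a standard way to amplify a gap; see, e.g., [12]. Connecting missed vertices by spanning tree edges is also a known device; see, e.g., [1]. The fourth step is reminiscent of the self-referential use of a SAT algorithm in [11].

**Outline.** Section 2 introduces the additive objective, and section 3 proves the gap for it. Section 4 inserts the TSP instance and proves the main theorem. Section 5 gives consequences and open problems.

## 2. An additive form of the latency objective.

**Definition 2.1.** *An instance of the weighted TRP is a finite metric space $V\cup\{r\}$ with rational distances, together with rational weights $w_v>0$ for $v\in V$. A solution is an ordering of $V$. The completion time $C(v)$ is the length of the path that starts in $r$ and follows the ordering up to $v$. The value of the solution is $\sum_v w_vC(v)$. The instance is unweighted if all weights are 1. A $\rho$-oracle returns, for any unweighted instance, a solution whose value is at most $\rho$ times the optimum.*

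Throughout, $\rho\ge1$ is a constant.

**Definition 2.2.** *A network $N$ is a connected graph with positive rational edge lengths, nonnegative rational vertex weights that are not all zero, and a root $r$ of weight zero. A tour is a closed walk from $r$. A plan consists of finitely many tours $T_i$, a level $t_i>0$ for each of them, and an assignment of every vertex of positive weight to one tour that visits it. That tour is said to serve the vertex. If $T_i$ has length $|T_i|$ and serves total weight $w(T_i)$, then the cost of the plan is*
$$\sum_i\Big(\frac{|T_i|}{t_i}+t_i\,w(T_i)\Big).$$
*The infimum of the costs of all plans is denoted by $\operatorname{opt}(N)$.*

The *magnitude* of $N$ is the largest of the numbers $b$ and $1/b$, where $b$ ranges over the edge lengths and the nonzero weights. Multiplying all lengths and weights by a common factor multiplies the cost of every plan by that factor. In this section we may therefore assume that all lengths and nonzero weights are at least 1. Since $1/t+t\ge2$, we then have $\operatorname{opt}(N)\ge2$.

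### 2.1. Copies with decaying weights.

Let $N$ have $n$ vertices and total weight $W$, and let $D=2n\max_v d(r,v)$, where $d$ is the shortest path distance. Fix an integer constant $s\ge3$ and put
$$m=\lceil DW\rceil\ge4,\qquad M=m^s,\qquad Q=\sum_{j=m+1}^M\frac1j .$$
Then
$$Q\ge\ln\frac{M+1}{m+1}\ge(s-2)\ln m\ge s-2,\qquad 1+\ln(MD)\le(s+2)\ln m\le\frac{s+2}{s-2}\,Q. \tag{2.1}$$

Take copies of $N$ numbered $j=m+1,\dots,M$ and identify their roots. In copy $j$, keep the lengths and divide the weights by $j^2$. Let $I$ be the weighted TRP instance formed by the root and the vertices of positive weight, with shortest path distances.

**Lemma 2.3.** *The optimal value of $I$ is at most $Q\operatorname{opt}(N)^2/4$.*

*Proof.* Take any plan for $N$, and write its cost as $\Lambda+\Omega$, where $\Lambda=\sum_i|T_i|/t_i$ and $\Omega=\sum_i t_iw(T_i)$. Give the tour $T_i$ in copy $j$ the key $jt_i$, and traverse all these tours in nondecreasing order of their keys.

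At most $x/t_i$ copies of $T_i$ have key at most $x$. So a tour with key $x$ is finished by time $x\Lambda$. After shortcutting, the value of this solution is at most
$$\sum_j\sum_i\frac{w(T_i)}{j^2}\,jt_i\Lambda=Q\Lambda\Omega\le Q(\Lambda+\Omega)^2/4 .$$
Now take the infimum over all plans. ∎

**Lemma 2.4.** *A solution for $I$ of value $Z$ determines $M-m$ plans for $N$, one of which has cost at most*
$$2\sqrt{\frac{s+2}{s-2}\cdot\frac{Z+1}{Q}} .$$

*Proof.* Cut the ordering into maximal runs of points from the same copy. Shortest paths between different copies pass through the root. So, after a final return to the root, the solution is a sequence of tours, one for each run.

Let the $k$th tour lie in copy $j(k)$ and have length $\ell_k$. Let $u_k>0$ be the weight of its run as measured in $N$, and put $C_k=\ell_1+\dots+\ell_k$. By the triangle inequality, the tours of one copy have total length at most $D$. Hence every point of run $k$ has completion time at least $C_k-D$, and
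$$\sum_k\frac{u_kC_k}{j(k)^2}\le Z+DW\sum_{j>m}\frac1{j^2}\le Z+1. \tag{2.2}$$
We have $1\le C_k\le MD$ for all $k$, and $\ell_k/C_k\le\ln(C_k/C_{k-1})$ for $k\ge2$. With (2.1) this gives
$$\sum_k\frac{\ell_k}{C_k}\le1+\ln(MD)\le\frac{s+2}{s-2}\,Q. \tag{2.3}$$

Give tour $k$ the level $\sqrt{\ell_k/u_k}$ and let it serve its run. The tours of copy $j$ then form a plan for $N$ of cost $c_j=2\sum_{k:\,j(k)=j}\sqrt{\ell_ku_k}$. By the Cauchy–Schwarz inequality, (2.2), and (2.3),
$$Q\min_jc_j\le\sum_j\frac{c_j}{j}=2\sum_k\sqrt{\frac{u_kC_k}{j(k)^2}}\sqrt{\frac{\ell_k}{C_k}}\le2\sqrt{(Z+1)\,\frac{s+2}{s-2}\,Q}.$$
Dividing by $Q$ gives the claim. ∎

### 2.2. Using the oracle.

**Theorem 2.5.** *For every constant $\epsilon>0$, given a $\rho$-oracle, we can find a plan of cost at most $(1+\epsilon)\sqrt\rho\,\operatorname{opt}(N)$ for any network $N$. The running time is polynomial in the encoding length and the magnitude of $N$.*

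*Proof.* Scale the weights of $I$ so that the smallest is $s$, and round them up to integers. Rounding increases each weight by a factor of at most $1+1/s$, and the sum $n'$ of the new weights is polynomially bounded. Replace each point of weight $w$ by a group of $w$ points at mutual distance $1/(sn')$. This is an unweighted metric instance.

A solution for $I$ gives one for the new instance in which each completion time grows by at most $1/s$, hence by a factor of at most $1+1/s$. Conversely, given a solution for the new instance, we order the points of $I$ by the first visits to their groups. With respect to the rounded weights, this does not increase the value. One oracle call therefore yields a solution for $I$ within a factor $(1+1/s)^2\rho$ of the optimum.

Now apply Lemmas 2.3 and 2.4, and use $Q\ge s-2$ and $\operatorname{opt}(N)\ge2$. One of the plans obtained has squared cost at most
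$$\frac{s+2}{s-2}\Big(\big(1+\tfrac1s\big)^2\rho+\frac1{s-2}\Big)\operatorname{opt}(N)^2 .$$
Rounding the levels to rationals costs at most another factor $1+1/s$. We return the cheapest of the rounded plans. The theorem follows by taking $s$ to be a sufficiently large constant. ∎

## 3. A gap for the additive objective.

In this section we construct networks that consist of a core and pendant trees. They have a gap that survives even if, in the negative case, all core edges are shortened by a factor 4. This slack will prevent dilution in section 4.

### 3.1. Set cover.

A *label cover* instance consists of a bipartite graph, an alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f=(u,v)$, where $u$ is on the left. A labeling $\lambda$ of the vertices satisfies $f$ if $\pi_f(\lambda(u))=\lambda(v)$. We use the following standard consequence of the PCP theorem [3] and the parallel repetition theorem [17].

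**Theorem 3.1** ([3, 9, 17]). *For every $\xi>0$ there are an integer $d$, a finite alphabet $\Sigma$, and a polynomial time map from Boolean formulas $\psi$ to label cover instances over $\Sigma$ on $d$-regular bipartite graphs, with the following properties. If $\psi$ is satisfiable, then some labeling satisfies all edges. Otherwise, every labeling satisfies less than a fraction $\xi$ of the edges.*

Parallel repetition of Feige's 3SAT-5 instances [9] gives constant degrees $d_1$ on the left and $d_2$ on the right. Replacing each left vertex by $d_1$ twins and each right vertex by $d_2$ twins makes the graph regular and preserves the optimal fraction.

The next lemma is essentially from [15]. We include its short proof because we need the bounds on set sizes and frequencies.

**Lemma 3.2.** *There are a constant $\Delta\ge2$ and a polynomial time map from formulas $\psi$ to set cover instances $(U,\mathcal S,k)$ such that*

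(i) *every set has at most $\Delta$ elements, every element lies in at least one and at most $\Delta$ sets, $|U|\le\Delta k$, and $k\ge4\Delta^2$;*

(ii) *if $\psi$ is satisfiable, then $U$ can be covered by $k$ sets;*

(iii) *otherwise, every cover has more than $20k$ sets.*

*Proof.* Apply Theorem 3.1 with $\xi=1/400$. Let $k$ be the number of vertices, and put $\Delta=d\,2^{|\Sigma|}$. The elements are the pairs $(f,A)$, where $f$ is an edge and $A\subseteq\Sigma$. For a left vertex $u$, a right vertex $v$, and labels $a,b$, define the sets
$$S_{u,a}=\{(f,A): u\in f,\ \pi_f(a)\in A\},\qquad S_{v,b}=\{(f,A): v\in f,\ b\notin A\}.$$
A labeling that satisfies all edges gives a cover by $k$ sets.

Conversely, take a cover by at most $20k$ sets, and let $L(x)$ be the set of labels it uses at vertex $x$. For an edge $f=(u,v)$, the element $(f,L(v))$ is not covered from $v$. Hence $\pi_f(a)\in L(v)$ for some $a\in L(u)$. Independent uniform labels from the lists therefore satisfy $f$ with probability at least
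$$\frac1{|L(u)||L(v)|}\ge\frac4{(|L(u)|+|L(v)|)^2}.$$
By regularity, the average of $|L(u)|+|L(v)|$ over the edges is at most 40. By convexity, some labeling satisfies a fraction at least $1/400$ of the edges. So $\psi$ is satisfiable.

The bounds in (i) are immediate, except for $k\ge4\Delta^2$. To obtain that one, take $4\Delta^2$ disjoint copies of the instance and multiply $k$ accordingly. ∎

### 3.2. Trees that ask for a level from a list.

A *gadget* is a tree consisting of a *top*, a *center*, an edge between them called the *stem*, and leaves adjacent to the center. These leaves are exactly the vertices of positive weight. We regard a gadget as a network rooted at its top. Put
$$\chi=\Delta^2,\qquad \tau=3\chi,\qquad a_i=\tau+3i-2\quad(1\le i\le\chi).$$
The $2(\chi-1)$ numbers $a_i+1$ and $a_i+2$, for $1\le i<\chi$, are called the *standard levels*.

**Lemma 3.3.** *There is a rational $\delta\in(0,1/2]$ such that the following holds. For every rational vector $z$ with $a_i\le z_i\le a_i+\delta$ for $1\le i\le\chi$, there are a gadget $\Gamma(z)$ and a rational number $g(z)$ such that*

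(i) *every plan for $\Gamma(z)$ costs at least $g(z)$;*

(ii) *for every $i$ there is a plan of cost $g(z)$ whose tours have distinct levels, each of which is either standard or equal to $z_i$;*

(iii) *for every $\theta>0$ there is an $\eta>0$ such that every plan of cost less than $g(z)+\eta$ has a level $t$ with $|t-z_i|<\theta$ for some $i$.*

*Proof.* We first construct quadratic polynomials $q_1,\dots,q_{2\chi-1}$, one for each leaf. For any $x_0<x_1<x_2<x_3$ we have the identity
$$\sum_{k=0}^3\frac{(t-x_k)^2}{\prod_{l\ne k}(x_k-x_l)}=0,$$
because the third divided difference of a quadratic vanishes. The denominators alternate in sign. Put $A_1=1$, and apply the identity successively to the points $z_i,\ a_i+1,\ a_i+2,\ z_{i+1}$ for $i=1,\dots,\chi-1$. We obtain positive rationals $B_i,B_i',A_{i+1}$, depending continuously on $z$, such that
$$A_i(t-z_i)^2-B_i(t-a_i-1)^2=A_{i+1}(t-z_{i+1})^2-B'_i(t-a_i-2)^2 .$$
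Let $q_{2i}(t)$ be this polynomial, and let $q_{2i-1}(t)=2-A_i(t-z_i)^2$ for $1\le i\le\chi$. For a nonempty index set $J$, write $F_J=\sum_{j\in J}q_j$. Then
$$\begin{aligned}F_{\{2i-1\}}(t)&=2-A_i(t-z_i)^2,\\ F_{\{2i-1,2i\}}(t)&=2-B_i(t-a_i-1)^2,\\ F_{\{2i,2i+1\}}(t)&=2-B_i'(t-a_i-2)^2.\end{aligned} \tag{3.1}$$
Call the sets in (3.1) *tight*. We claim that, for small enough $\delta$,

(a) every $q_j$ has a negative leading coefficient and a negative constant term, and

(b) $\max_tF_J(t)<2$ for every nonempty $J$ that is not tight.

These are finitely many open conditions, so it suffices to verify them for $z=(a_1,\dots,a_\chi)$. In that case $A_i=1$ and $B_i=B_i'=3$, and
$$q_{2i-1}(t)=2-(t-a_i)^2,\qquad q_{2i}(t)=\tfrac32-2\big(t-a_i-\tfrac32\big)^2 .$$
This gives (a).

For (b), note that on $[a_i,a_{i+1}]$ only $q_{2i-1},q_{2i},q_{2i+1}$ can be nonnegative. For $t\le a_1$ only $q_1$ can be nonnegative, and for $t\ge a_\chi$ only $q_{2\chi-1}$. The nonempty subsets of $\{2i-1,2i,2i+1\}$ that are not tight are $\{2i\}$, $\{2i-1,2i+1\}$, and the whole set. For these, the maxima of $F_J$ are $3/2$, $-1/2$, and $1$. Now suppose that $F_J(t)\ge2$, and let $J^+=\{j\in J:q_j(t)\ge0\}$. Then $F_{J^+}(t)\ge2$, so $J^+$ is tight and $F_{J^+}(t)=2$. This forces $J=J^+$, which proves (b).

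By (a) we can write $q_j(t)=-w_jt^2+p_jt-\ell_j$ with $w_j,\ell_j>0$. Let $\Gamma(z)$ have a stem of length 1. For each $j$, give it a leaf of weight $w_j$ on an edge of length $\ell_j/2$. Put $g(z)=\sum_jp_j$. A tour of level $t$ that serves the nonempty leaf set $J$ costs at least
$$\frac{2+\sum_{j\in J}\ell_j}{t}+t\sum_{j\in J}w_j=\sum_{j\in J}p_j+\frac{2-F_J(t)}{t}, \tag{3.2}$$
with equality for the shortest such tour. Call the last term the *excess* of the tour. It is nonnegative by (3.1) and (b). The sets $J$ of a plan partition the leaves, and (i) follows.

For (ii), serve $\{2i-1\}$ at level $z_i$. Serve $\{2k-1,2k\}$ at level $a_k+1$ for $k<i$, and serve $\{2k,2k+1\}$ at level $a_k+2$ for $i\le k<\chi$. By (3.1), all excesses are zero.

For (iii), suppose that every level of a plan has distance at least $\theta$ from every $z_i$. The number of leaves is odd, so some tour serves a set $J$ of odd size. This set is either not tight or of the form $\{2i-1\}$. In both cases its excess is a positive continuous function on
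$$\{t>0:\ |t-z_i|\ge\theta\text{ for all }i\},$$
and it tends to infinity as $t\to0$ or $t\to\infty$. So it has a positive minimum there. Let $\eta$ be the least of these minima over all odd sets $J$. ∎

### 3.3. The network.

Let $(U,\mathcal S,k)$ be the instance that Lemma 3.2 produces from $\psi$. None of the constants chosen below depends on $\psi$.

*Bands.* Each set meets fewer than $\chi$ other sets. Assign the sets greedily to *bands* $1,\dots,\chi$ so that the sets in a band are disjoint. Whenever an element $e$ lies in no set of band $i$, add a new set $\{e\}$ to that band. This does not change the minimum size of a cover. Now every element lies in exactly one set of each band.

*The core.* Let $G$ be the graph on $U$ in which two elements are adjacent if they lie in a common set or are consecutive in some fixed ordering of $U$. Its degrees are at most $\Delta^2+2$. Give its edges length 1, and join a new root $r$ to every element by an edge of length
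$$R=(2\chi+1)\Delta .$$
The resulting graph is the *core*. Its vertices have weight zero.

*Levels of sets.* For any set, the number of sets at distance less than $2R$ from it in $G$ is bounded by a constant. So, for some constant $K$, we can greedily color the sets with colors $1,\dots,K$ such that distinct sets of the same color have distance at least $2R$ in $G$. They then have distance at least $2R$ in the core as well. A set $S$ of band $i$ and color $b$ receives the level
$$t(S)=a_i+\delta b/K .$$
Put $\theta=\delta/(2K)$. The intervals $(t(S)-\theta,\,t(S)+\theta)$ lie in $[\tau,2\tau]$, and those belonging to different levels are disjoint.

*Gadgets.* For an element $e$, let $z^e_i$ be the level of the set of band $i$ that contains $e$. There are at most $K^\chi$ possible vectors $z^e$. Let $\eta>0$ satisfy Lemma 3.3(iii) for our $\theta$ and all of these vectors, and fix an integer $\sigma\ge R/(4\tau\eta)$. For each $e$, take a copy of $\Gamma(z^e)$, multiply its lengths and weights by $\sigma$, and identify its top with $e$.

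This defines the network $N_\psi$. Its gadgets come from a fixed finite collection, and it can be built in polynomial time. Let $N_\psi^-$ be the same network with the lengths of all core edges divided by 4. Finally, put
$$Y_0=\sigma\sum_{e\in U}g(z^e),\qquad Y_\psi=Y_0+\frac{4Rk}{\tau}.$$

**Theorem 3.4.** *There is an absolute constant $\gamma>0$ such that*

(i) *if $\psi$ is satisfiable, then $\operatorname{opt}(N_\psi)\le Y_\psi$;*

(ii) *if $\psi$ is unsatisfiable, then $\operatorname{opt}(N_\psi^-)\ge(1+\gamma)Y_\psi$.*

*Proof.* The cost of a plan is the sum of a contribution from the core edges and one contribution from each gadget. The contribution of the gadget at $e$ is the cost of the plan induced on it by the tours that visit $e$.

(i) Take a cover by at most $k$ sets. For each set $S$ of the cover, use a tour of level $t(S)$ through the elements of $S$. Its core length is at most $2R+\Delta$. For each standard level, use a tour through all elements, of core length at most $2R+|U|$.

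Every element $e$ is now visited at all standard levels and at some level $z_i^e$. By Lemma 3.3(ii), the tours can be extended into the gadgets at total cost $Y_0$. All levels are at least $\tau$. Using $|U|\le\Delta k$ and $k\ge4\chi$, we see that the core contributes at most
$$\frac{k(2R+\Delta)+2\chi(2R+\Delta k)}{\tau}=\frac{3Rk+4\chi R}{\tau}\le\frac{4Rk}{\tau}.$$

(ii) Consider any plan for $N_\psi^-$. Say that a tour *buys* a set $S$ if it visits an element of $S$ and its level differs from $t(S)$ by less than $\theta$. Let $\mathcal C$ be the family of sets that are bought, and let $U'$ be the set of elements not covered by $\mathcal C$. By Lemma 3.2(iii),
$$|\mathcal C|+|U'|>20k .$$

All sets bought by one tour have the same level, and hence the same color. In the original core they have distance at least $2R$ from each other and distance $R$ from the root. So a tour that buys $b\ge1$ sets has core length at least $2Rb/4$ in $N^-_\psi$. Its level is at most $2\tau$. Hence the core contributes at least $|\mathcal C|R/(4\tau)$.

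The gadget at $e$ contributes at least $\sigma g(z^e)$. If $e\in U'$, then every tour that visits $e$ has a level at distance at least $\theta$ from all $z^e_i$. By Lemma 3.3(iii), this gadget then contributes at least $\sigma\eta\ge R/(4\tau)$ more. The total cost is therefore at least
$$Y_0+(|\mathcal C|+|U'|)\frac R{4\tau}\ge Y_0+\frac{5Rk}{\tau}=Y_\psi+\frac{Rk}{\tau}.$$
Since $|U|\le\Delta k$ and there are finitely many types of gadgets, $Y_\psi$ is at most a constant times $k$. This proves (ii). ∎

## 4. The reduction from the traveling salesman problem.

In sections 4.1 and 4.2, $H$ is a metric space on a point set $\{o\}\cup X$ whose minimum spanning tree has length at most 1. We view $H$ as a complete graph. To avoid confusion with the tours of a plan, we call a Hamiltonian cycle of $H$ simply a *cycle*.

### 4.1. Towers.

Root a minimum spanning tree of $H$ at $o$. For $x\in X$, let $\mu(x)$ be the length of the edge from $x$ to its parent, divided by the length of the tree. Thus $\mu$ is a probability distribution on $X$.

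**Lemma 4.1.** *Let a closed walk from $o$ in $H$ have length $a$, and let $X'$ be the set of points of $X$ that it visits. Then we can find in polynomial time a cycle of length at most $a+2(1-\mu(X'))$.*

*Proof.* For each $x\in X\setminus X'$, add two copies of the edge from $x$ to its parent. Following parents from any point eventually leads to a point of the walk. So the resulting multigraph is connected, spanning, and Eulerian. Shortcut an Euler tour. ∎

Let $h\ge1$ be an integer. For a word $u=x_1\cdots x_i$ over $X$, put $\mu(u)=\mu(x_1)\cdots\mu(x_i)$. The *tower* is the following graph on the words of length at most $h$. For each word $u$ of length less than $h$ it contains a copy of $H$, called *block $u$*. In this block, $u$ plays the role of $o$, the word $ux$ plays the role of $x$, and all lengths are multiplied by $\mu(u)/h$.

The empty word is the *top* of the tower, and the words of length $h$ are its *bottom vertices*. On the words of any fixed length, $\mu$ is a probability distribution. Hence, if $H$ has a cycle of length at most 1, then the tower has a closed walk of length at most 1 through all its vertices.

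Let $T$ be a closed walk from the top. Blocks meet only in cut vertices. So, for each word $u$ of length less than $h$ that $T$ visits, the edges of $T$ in block $u$ form a closed walk from $u$, possibly empty. This walk visits exactly those $ux$ that $T$ visits. Lemma 4.1 turns it into a cycle of $H$. We call these cycles the cycles *derived* from $T$.

**Lemma 4.2.** *Let $\alpha>0$, and let $T$ be a closed walk from the top all of whose derived cycles have length at least $\alpha$. If the bottom vertices visited by $T$ have total measure $p$, then*
$$|T|\ge\alpha p-2/h .$$

*Proof.* Let $p_i$ be the measure of the words of length $i$ that $T$ visits, so that $1=p_0\ge p_1\ge\dots\ge p_h=p$. For a visited word $u$ of length less than $h$, let $X_u$ be the set of $x$ such that $ux$ is visited. By Lemma 4.1, the length of $T$ in block $u$ is at least
$$\frac{\mu(u)}h\big(\alpha-2(1-\mu(X_u))\big).$$
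Summing over these words gives
$$|T|\ge\frac1h\sum_{i=0}^{h-1}\big(\alpha p_i-2(p_i-p_{i+1})\big)\ge\alpha p-\frac2h .$$
This proves the lemma. ∎

### 4.2. Replacing the gadget edges.

Let the constant $L$ be an upper bound on twice the total edge length of any gadget in the networks $N_\psi$. Fix $h=\lceil4L\rceil$. A *tower of scale $\lambda$* is a tower whose lengths have been multiplied by $\lambda$.

The network $N_\psi[H]$ has the same core as $N_\psi$. Suppose that the gadget at $e$ has a stem of length $\lambda_0/2$, and that its leaf $j$ has weight $w_j$ and an edge of length $\lambda_j/2$. We replace this gadget as follows.

1. Attach at $e$, by its top, a tower of scale $\lambda_0$. This is the *stem tower* of $e$.
2. For each bottom vertex $x$ of the stem tower and each leaf $j$, attach at $x$, by its top, a tower of scale $\mu(x)\lambda_j$. This is the *leaf tower* $(e,x,j)$.
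3. Give the bottom vertex $y$ of the leaf tower $(e,x,j)$ the weight $\mu(x)\mu(y)w_j$. All other weights are zero.

The scales of the towers at $e$ add up to $\lambda_0+\sum_j\lambda_j\le L$. Since $h$ is a constant, $N_\psi[H]$ can be built in polynomial time. Its magnitude is polynomial in the reciprocal of the smallest distance in $H$.

If a tour of $N_\psi[H]$ visits the top of a tower, then its edges in that tower form a closed walk from the top. The cycles *derived from a plan* are those derived from all these walks. They can be computed in time polynomial in the sizes of the network and the plan.

**Lemma 4.3.** *If $H$ has a cycle of length at most 1, then $\operatorname{opt}(N_\psi[H])\le\operatorname{opt}(N_\psi)$.*

*Proof.* Take a plan for $N_\psi$, and keep the levels and the core edges of its tours. If a tour uses the stem at $e$, let it traverse the whole stem tower instead. This takes length at most $\lambda_0$. If it serves leaf $j$ of that gadget, let it traverse and serve the leaf towers $(e,x,j)$ for all $x$. This takes length at most $\lambda_j$ and serves weight $w_j$. The cost does not increase. ∎

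**Lemma 4.4.** *Let $0<\alpha\le2$. If all cycles derived from a plan for $N_\psi[H]$ have length at least $\alpha$, then the plan costs at least $\sqrt\alpha\,\operatorname{opt}(N_\psi^-)$.*

*Proof.* Draw two words $x,y$ of length $h$ independently from $\mu$. For each tour $T$ of the plan, define a random tour $T'$ in the graph of $N_\psi$ as follows.

- $T'$ uses the same core edges as $T$.
- It makes one round trip over the stem at $e$ if $T$ visits vertex $x$ of the stem tower of $e$.
- It makes one round trip to leaf $j$ at $e$ if $T$ visits vertex $y$ of the leaf tower $(e,x,j)$.
- It serves that leaf if $T$ serves that vertex.

Each $T'$ is a tour, and every leaf is served exactly once. Moreover, $\mathbb E[w(T')]=w(T)$.

Let $\operatorname{core}(T)$ be the length of $T$ on core edges, and let $\operatorname{gad}(T')$ be the length of $T'$ on gadget edges. Fix an element $e$ visited by $T$. Let $p$ and $p_{x,j}$ be the measures of the bottom vertices that $T$ visits in the stem tower of $e$ and in the leaf tower $(e,x,j)$, respectively. The expected length of $T'$ in the gadget at $e$ is
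$$\lambda_0p+\sum_j\sum_x\mu(x)\lambda_jp_{x,j}.$$
By Lemma 4.2, the length of $T$ in the towers at $e$ is at least $\alpha$ times this quantity minus $2L/h$, and $2L/h\le1/2$. Core edges have length at least 1, so $T$ visits at most $\operatorname{core}(T)$ elements. Summing over these elements gives
$$|T|\ \ge\ \tfrac12\operatorname{core}(T)+\alpha\,\mathbb E[\operatorname{gad}(T')]\ \ge\ \alpha\,\mathbb E\big[\tfrac14\operatorname{core}(T)+\operatorname{gad}(T')\big]=\alpha\,\mathbb E\big[|T'|\big].$$
Here we used $\alpha\le2$, and $|T'|$ denotes the length of $T'$ in $N_\psi^-$.

If $T$ has level $t$, give $T'$ the level $t'=t/\sqrt\alpha$. Then
$$\frac{|T|}{t}+t\,w(T)\ \ge\ \sqrt\alpha\ \mathbb E\Big[\frac{|T'|}{t'}+t'\,w(T')\Big].$$
For every choice of $x$ and $y$, the tours $T'$ form a plan for $N_\psi^-$. Summing over all tours proves the lemma. ∎

### 4.3. The algorithm.

Let $\gamma$ be the constant of Theorem 3.4, and fix a rational $c\in(0,1/3]$ with
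$$(1+c)^3\le1+\gamma .$$
Assume that $\rho<2$. Fix a rational constant $\beta$ with
$$(1+c)\sqrt\rho\ \le\ \beta\ <\ \sqrt{\rho(1+\gamma)} . \tag{4.1}$$

By binary search and self-reduction, an optimal TSP solution can be computed in polynomial time with an oracle for satisfiability. Let $\mathcal A$ be such an oracle algorithm. We equip it with a clock, so that it stops in polynomial time even when its queries are answered incorrectly.

The input is a metric $d$ on $n\ge3$ points. Let $\mathrm{MST}$ be the length of a minimum spanning tree, and let $\mathrm{OPT}$ be the length of a shortest cycle. Then $\mathrm{MST}\le\mathrm{OPT}\le2\,\mathrm{MST}$.

**Algorithm SALESMAN:**

For each $B=(1+c)^i\,\mathrm{MST}$ with $0\le i\le\lceil\log_{1+c}2\rceil$, perform steps 1 and 2.

1) **Normalize:** Let $H_B$ be the metric on the input points in which distinct points $u,v$ have distance $\big(d(u,v)/B+c/n\big)/(1+c)$.

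2) **Simulate:** Run $\mathcal A$ on the input metric $d$, and record its output if this is a cycle. Answer each query $\psi$ as follows.

   a) Apply Theorem 2.5 with $\epsilon=c$ to the network $N_\psi[H_B]$.

   b) Record all cycles derived from the resulting plan.

   c) Answer "satisfiable" if and only if the plan costs at most $\beta Y_\psi$.

3) **Select:** Return a recorded cycle that is shortest with respect to $d$.

Since $B\ge\mathrm{MST}$, the metric $H_B$ has a spanning tree of length at most 1, and its distances lie in $[c/(2n),1]$. So every network $N_\psi[H_B]$ is well-defined and has polynomial size and magnitude. Hence the algorithm runs in polynomial time.

**Theorem 4.5.** *There is an absolute constant $c>0$ such that the following holds for every $\rho\ge1$. Given a $\rho$-oracle for the unweighted metric TRP, the metric TSP can be approximated within a factor $\max\{1,\rho/(1+c)\}$ in deterministic polynomial time.*

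*Proof.* If $\rho\ge2$, then $\rho/(1+c)\ge3/2$, and Christofides' algorithm [7] suffices. So let $\rho<2$, and put $\alpha=\rho/(1+\gamma)$.

Consider an iteration of Algorithm SALESMAN with $\mathrm{OPT}\le B\le(1+c)\mathrm{OPT}$. Then $H_B$ has a cycle of length at most 1. We distinguish two cases.

*Case 1. Some cycle recorded in step 2b of this iteration has length less than $\alpha$ in $H_B$.* Its length with respect to $d$ is less than
$$\alpha(1+c)B\le\frac{\rho(1+c)^2}{1+\gamma}\,\mathrm{OPT}\le\frac{\rho}{1+c}\,\mathrm{OPT}.$$

*Case 2. All these cycles have length at least $\alpha$ in $H_B$.* We claim that every query $\psi$ of this iteration is answered correctly.

If $\psi$ is satisfiable, then $\operatorname{opt}(N_\psi[H_B])\le Y_\psi$ by Lemma 4.3 and Theorem 3.4(i). By Theorem 2.5 and (4.1), the plan found costs at most $(1+c)\sqrt\rho\,Y_\psi\le\beta Y_\psi$.

If $\psi$ is unsatisfiable, then by Lemma 4.4, Theorem 3.4(ii), and (4.1), the plan costs at least
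$$\sqrt\alpha\,(1+\gamma)Y_\psi=\sqrt{\rho(1+\gamma)}\;Y_\psi>\beta Y_\psi .$$

This proves the claim. So in Case 2, algorithm $\mathcal A$ outputs an optimal cycle.

In both cases the algorithm records a cycle of length at most $\max\{1,\rho/(1+c)\}\,\mathrm{OPT}$. ∎

## 5. Consequences and variants.

**Corollary 5.1.** *If* P $\ne$ NP, *then $\rho_{\rm TRP}\ge(1+c)\,\rho_{\rm TSP}$, even for the unweighted TRP.*

*Proof.* Theorem 4.5 gives $\rho_{\rm TSP}\le\max\{1,\rho_{\rm TRP}/(1+c)\}$. If P $\ne$ NP, then $\rho_{\rm TSP}>1$ [3, 16], so the maximum is attained by its second term. ∎

For example, $\rho_{\rm TSP}\ge117/116$ unless P = NP [6]. Under the same assumption, therefore, $\rho_{\rm TRP}>117/116$.

In the *$\kappa$-segmented TRP* of [19], a solution consists of a path and $\kappa$ time points, the last of which is at least the largest completion time. Each completion time is rounded up to the next of these time points. For $\kappa=1$ this is the path TSP with one fixed end, which can be approximated within $\rho_{\rm TSP}+\epsilon$ for every $\epsilon>0$ [21]. This does not extend to all constant $\kappa$.

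**Corollary 5.2.** *If* P $\ne$ NP, *then there is a constant $\kappa$ such that the weighted $\kappa$-segmented TRP in general metrics has no polynomial time $(1+c/2)\rho_{\rm TSP}$-approximation algorithm.*

*Proof.* Sitters [19, sections 2.2 and 2.6] shows that if the $\kappa$-segmented TRP has a polynomial time $\alpha$-approximation algorithm for every constant $\kappa$, then $\rho_{\rm TRP}\le\alpha$. For $\alpha=(1+c/2)\rho_{\rm TSP}$ this contradicts Corollary 5.1. ∎

Theorem 4.5 is a polynomial time oracle reduction, so it also applies to other kinds of algorithms. A quasi-polynomial time $\rho$-approximation for the TRP gives the stated ratio for the TSP in quasi-polynomial time. Likewise, a randomized algorithm that achieves ratio $\rho$ with probability at least $1/2$ gives the stated ratio with high probability: repeat each call polynomially often and keep the best solution.

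Several questions remain open. The first is the true size of $\rho_{\rm TRP}/\rho_{\rm TSP}$. Our gain is small because the gadgets are far more expensive than the core. The second is whether the 2-segmented TRP, proposed in [19] as a first case to study, is already harder than the TSP. Finally, most algorithms for the TRP use the $k$-TSP or $k$-MST as a subroutine, and we do not know how $\rho_{\rm TRP}$ compares with the threshold of the $k$-TSP.

## References

[1] S. Armbruster, M. Mnich, and M. Nägele, *A (3/2 + 1/e)-approximation algorithm for ordered TSP*, in Proceedings of APPROX/RANDOM, 2024.

[2] S. Arora and G. Karakostas, *Approximation schemes for minimum latency problems*, SIAM J. Comput., 32 (2003), pp. 1317–1337.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

[4] A. Blum, P. Chalasani, D. Coppersmith, W. Pulleyblank, P. Raghavan, and M. Sudan, *The minimum latency problem*, in Proceedings of the 26th ACM Symposium on Theory of Computing, 1994, pp. 163–171.

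[5] K. Chaudhuri, B. Godfrey, S. Rao, and K. Talwar, *Paths, trees, and minimum latency tours*, in Proceedings of the 44th Symposium on Foundations of Computer Science, 2003, pp. 36–45.

[6] M. Chlebík and J. Chlebíková, *Weighted amplifiers and inapproximability results for travelling salesman problem*, J. Comb. Optim., 43 (2022), pp. 1368–1390.

[7] N. Christofides, *Worst-Case Analysis of a New Heuristic for the Travelling Salesman Problem*, Report 388, Graduate School of Industrial Administration, Carnegie Mellon University, 1976.

[8] M. van Ee and R. Sitters, *The Chinese deliveryman problem*, 4OR, 18 (2020), pp. 341–356.

[9] U. Feige, *A threshold of ln n for approximating set cover*, J. ACM, 45 (1998), pp. 634–652.

[10] M. X. Goemans and J. Kleinberg, *An improved approximation ratio for the minimum latency problem*, Math. Programming, 82 (1998), pp. 111–124.

[11] D. Gutfreund, R. Shaltiel, and A. Ta-Shma, *If NP languages are hard on the worst-case, then it is easy to find their hard instances*, Comput. Complexity, 16 (2007), pp. 412–441.

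[12] D. Karger, R. Motwani, and G. D. S. Ramkumar, *On approximating the longest path in a graph*, Algorithmica, 18 (1997), pp. 82–98.

[13] A. R. Karlin, N. Klein, and S. Oveis Gharan, *A deterministic better-than-3/2 approximation algorithm for metric TSP*, in Integer Programming and Combinatorial Optimization, 2023, pp. 261–274.

[14] M. Karpinski, M. Lampis, and R. Schmied, *New inapproximability bounds for TSP*, J. Comput. System Sci., 81 (2015), pp. 1665–1677.

[15] C. Lund and M. Yannakakis, *On the hardness of approximating minimization problems*, J. ACM, 41 (1994), pp. 960–981.

[16] C. H. Papadimitriou and M. Yannakakis, *The traveling salesman problem with distances one and two*, Math. Oper. Res., 18 (1993), pp. 1–11.

[17] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998), pp. 763–803.

[18] R. Sitters, *The minimum latency problem is NP-hard for weighted trees*, in Integer Programming and Combinatorial Optimization, Lecture Notes in Comput. Sci. 2337, Springer, 2002, pp. 230–239.

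[19] R. Sitters, *Polynomial time approximation schemes for the traveling repairman and other minimum latency problems*, SIAM J. Comput., 50 (2021), pp. 1580–1602.

[20] D. Skachkov and Y. Dorn, *An Efficient Polynomial-Time Approximation Scheme for the Weighted Euclidean Minimum Latency Problem in Fixed Dimension*, preprint, arXiv:2611.15425, 2026.

[21] V. Traub, J. Vygen, and R. Zenklusen, *Reducing path TSP to TSP*, SIAM J. Comput., 51 (2022), pp. STOC20-24–STOC20-53.
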